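\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\opt}{\mathcal{L}^*}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\alg}{\texttt{AnchorClip}}
\newcommand{\filtrun}{\texttt{FilTrun}}

\title{Tight Bounds for Robust Classification Under $\ell_0$ Attack\\ for Walk-Summable Gaussian Models}
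\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that is accurate on clean data may be defeated by an adversary who rewrites a few coordinates of the input. For a mixture of two Gaussians in $\R^d$, Delgosha, Hassani and Pedarsani determined the optimal error under such $\ell_0$ attacks when the covariance is diagonal, and asked for a tight lower bound when it is not. We give one for every \emph{walk-summable} covariance. This class contains all attractive, tree-structured and strictly diagonally dominant Gaussian graphical models, with no restriction on degrees or condition number. The lower bound comes from an adversary who reflects random clusters of coordinates along a random elimination order. It is matched, up to a factor $O(\log^2 d)$ in the budget, by a polynomial-time classifier with two layers of clipping. Within this class the \emph{phase transition} can occur at any exponent between $\sqrt d$ and $d$, and one corrupted coordinate can defeat every truncated linear classifier even when the optimal classifier withstands $d^{1-o(1)}$. Finally, the hypothesis is sharp. Walk-summability says that a certain spectral radius is below $1$. If it may reach $1+\epsilon$, the lower bound fails, and approximating the critical budget within any polylogarithmic factor becomes quasi-NP-hard.
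\end{abstract}

\section{Introduction}

Carefully chosen perturbations of the input can make an accurate classifier fail~\cite{szegedy}. In a sparse attack, or $\ell_0$ attack, the adversary picks $k$ coordinates and overwrites them with values of its choice~\cite{papernot}. The allowed perturbations form an unbounded nonconvex set, so the arguments that identify optimal classifiers for $\ell_p$ attacks with $p\ge1$ are not available.

Delgosha, Hassani and Pedarsani~\cite{DHP21} studied this problem for the classes $\mN(\mu,\Sigma)$ and $\mN(-\mu,\Sigma)$. Their classifier \filtrun{} discards some coordinates and applies a truncated inner product to the others. Their adversary erases the label one coordinate at a time. For diagonal $\Sigma$, the resulting bounds agree up to a factor $\log^2d$ in the budget. For other covariances they reduce to the diagonal case, which costs the adversary a factor $\zeta_{\min}^{-1/2}$, where $\zeta_{\min}$ is the least eigenvalue of the correlation matrix. Closing the resulting gap is the first open problem in their conclusion.

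The gap matters most when coordinates are strongly correlated, as neighboring samples of a signal usually are. A corrupted coordinate can then be checked against the others, so the adversary has to alter whole groups consistently. This raises three questions. \emph{What does it cost to erase the label from correlated data? Is truncation still the right defense? For which covariances can a tight bound be computed at all?}

We answer them for walk-summable models~\cite{MJW}, a standard class of Gaussian Markov random fields. As in~\cite{DHP21}, we design a classifier and an attack and then compare their guarantees. Both turn out to be governed by one convex program.

\medskip
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We introduce a classifier, \alg, whose weights solve a second-order cone program. For every covariance, the value of this program bounds the robust error from above (Theorem~\ref{thm:upper}).
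\item Our main result is a matching lower bound for all walk-summable covariances (Theorem~\ref{thm:lower}). At any fixed accuracy, the budgets in the two bounds differ by a factor $O(\log^2 d)$, with a constant that does not depend on $\Sigma$ (Theorem~\ref{thm:match}).
\item We give a family of models whose phase transitions take every exponent in $[1/2,1]$ (Examples~\ref{ex:upper} and~\ref{ex:lower}). Diagonal models never exceed $1/2$. On this family, \filtrun{} is asymptotically no better than guessing at budget $1$, however its filter, weights and truncation level are chosen (Proposition~\ref{prop:filtrun}).
\item We show that these results stop at the boundary of walk-summability. Arbitrarily close to it, the lower bound is false (Example~\ref{ex:sharp}). Under a standard complexity assumption, no efficiently computable quantity can replace it there (Theorem~\ref{thm:hard}).
\end{itemize}

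\section{Problem Formulation}

Let $y$ be uniform on $\{\pm1\}$ and, given $y$, let $x\sim\mN(y\mu,\Sigma)$ in $\R^d$, $d\ge2$. The parameters are known, $\Sigma$ is positive definite, and $Q:=\Sigma^{-1}$ is the precision matrix. The robust classification error of a classifier $\mC:\R^d\to\{\pm1\}$ at budget $k$, and its optimal value, are
\[
\loss(\mC,k):=\P\big(\exists x':\ \|x'-x\|_0\le k,\ \mC(x')\ne y\big),\qquad \opt(k):=\inf_{\mC}\loss(\mC,k).
\]
Write $\|h\|_Q:=(h^\top Qh)^{1/2}$ and $\|w\|_\Sigma:=(w^\top\Sigma w)^{1/2}$. Following~\cite{DHP21}, we normalize $\|\mu\|_Q=1$. Then $\bPhi(1)\le\opt(k)\le1/2$, where $\bPhi=1-\Phi$ is the standard normal tail.

Let $\varrho(Q)$ be the largest eigenvalue of the matrix of absolute partial correlations. This matrix has zero diagonal and off-diagonal entries $|Q_{ij}|/\sqrt{Q_{ii}Q_{jj}}$. The model is \emph{walk-summable} if $\varrho(Q)<1$. Equivalently, the matrix $Q^\circ$ given by
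\[
Q^\circ_{ii}:=Q_{ii},\qquad Q^\circ_{ij}:=-|Q_{ij}|\quad(i\ne j)
\]
is positive definite. This holds in each of the following cases.
\begin{itemize}
\item $Q$ is \emph{attractive}, meaning that $Q_{ij}\le0$ for $i\ne j$. Gaussian free fields on arbitrary weighted graphs are attractive.
\item The nonzero off-diagonal entries of $Q$ form a forest, as for a Gaussian Markov chain.
\item $Q$ is strictly diagonally dominant.
\end{itemize}
In all three cases $\zeta_{\min}$ and $1-\varrho(Q)$ can be arbitrarily small. Our bounds depend on neither.

\medskip
\noindent\textbf{Further Related Work.}
Later work on the model of~\cite{DHP21} treats non-Gaussian i.i.d.\ noise~\cite{DHP22}, truncation in neural networks~\cite{BDHP}, and generalization~\cite{DHP24}. None of these papers gives a tight lower bound for correlated noise. For convex symmetric perturbation sets, the optimal error is $\bPhi$ of the Mahalanobis distance from $\mu$ to the set~\cite{BCM,DWR}. Our formula has the same shape, and the task is to find the convex set that stands in for the $\ell_0$ ball. Lower bounds through couplings appear in~\cite{BCM,PJ}, and couplings with Hamming cost are used for mean estimation in~\cite{LPRT}.

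Our proofs borrow several ideas. Clipping in robust testing is due to Huber~\cite{Huber}. The cluster reflection is a classical move in Monte Carlo simulation~\cite{ES,Wolff,BT} and in the study of free fields~\cite{Sheffield,Lupu}. Random elimination orders are used for Laplacian systems in~\cite{KS}, and counting records in a random order is familiar from~\cite{FRT}. We also use a form of Foster's resistance identity~\cite{Foster} and Gremban's double cover~\cite{Gremban}. We prove the versions that we need. Theorem~\ref{thm:hard} is in the spirit of~\cite{KZ}, where slight generalizations of Laplacians are shown to encode all linear systems.

\medskip
\noindent\textbf{Notation.}
For $A\subseteq[d]$, $\theta_A$ is a subvector and $\Sigma_A$, $Q_A$ are principal submatrices. We set
\[
\mE_A(\theta):=\theta_A^\top(\Sigma_A)^{-1}\theta_A=\min\{\|h\|_Q^2: h_A=\theta_A\}.
\]
The residual of coordinate $j$ after regression on coordinate $v$, and its standard deviation given the label, are
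\[
r_{j|v}(x):=x_j-\frac{\Sigma_{jv}}{\Sigma_{vv}}x_v,\qquad \sigma_{j|v}:=\Big(\Sigma_{jj}-\frac{\Sigma_{jv}^2}{\Sigma_{vv}}\Big)^{1/2}.
\]
Note that $\sigma_{v|v}=0$ and $\sigma_{j|v}\le\|e_j-e_v\|_\Sigma$, where the $e_j$ are the standard basis vectors. We write $\clip_a$ for the projection of $\R$ onto $[-a,a]$, and $s_+:=\max(s,0)$. The letter $C$ denotes absolute constants.

\section{Main Results}

Section~\ref{sec:upper} describes the classifier and Section~\ref{sec:lower} the attack. Section~\ref{sec:optimal} compares them and shows that walk-summability cannot be relaxed.

\subsection{Upper Bound on the Optimal Robust Error: The Classifier and Its Guarantee}\label{sec:upper}

\subsubsection{Algorithm Description}

\alg{} splits a weight vector as $w=\sum_{v=1}^d w^v$, where each $w^v\in\R^d$, and evaluates the $v$th part relative to the \emph{anchor} $x_v$:
\[
\langle w^v,x\rangle=\frac{(\Sigma w^v)_v}{\Sigma_{vv}}\,x_v+\sum_j w^v_j\,r_{j|v}(x).
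\]
It clips each residual, and then each part, at $L:=1+\sqrt{6\log d}$ standard deviations. Its output is the sign of
\begin{equation}\label{eq:score}
f(x):=\sum_{v=1}^d\clip_{L\|w^v\|_\Sigma}\Big(\frac{(\Sigma w^v)_v}{\Sigma_{vv}}\,x_v+\sum_j w^v_j\,\clip_{L\sigma_{j|v}}\big(r_{j|v}(x)\big)\Big).
\end{equation}
The inner layer protects a part against corruption of coordinates other than its anchor. The outer layer protects it against corruption of the anchor, which moves all its residuals at once. Changing one coordinate therefore changes $f$ by at most $2L\load(W)$, where $W=(w^1,\dots,w^d)$ and
\[
\load(W):=\max_{i}\Big(\|w^i\|_\Sigma+\sum_v|w^v_i|\,\sigma_{i|v}\Big).
\]
To choose the weights, define for $t\ge0$
\begin{equation}\label{eq:D}
D(t):=\max\Big\{\langle w,\mu\rangle-t\load(W):\ w=\sum_v w^v,\ \|w\|_\Sigma\le1\Big\}.
\end{equation}
This is a second-order cone program with $O(d^2)$ variables. At budget $k$, \alg{} uses a maximizer for $t=2Lk$. If $D(2Lk)=0$, it returns a constant label.

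\subsubsection{The Robust Error of \alg}

\begin{thm}\label{thm:upper}
For every positive definite $\Sigma$ and every $k\ge1$,
\[
\opt(k)\le\loss(\alg,k)\le\bPhi\big(D(2Lk)\big)+\frac1d .
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. To compare this bound with an attack we need the dual of~\eqref{eq:D}. Say that $g\in[0,\infty)^d$ \emph{covers} $\theta\in\R^d$ if for every $v\in[d]$ there is $h^v\in\R^d$ with
\begin{equation}\label{eq:cover}
\|h^v\|_Q\le g_v\qquad\text{and}\qquad|\theta_j-h^v_j|\le g_j\,\sigma_{j|v}\quad\text{for all }j.
\end{equation}
In particular $h^v_v=\theta_v$. Let $\Gamma(\theta)$ be the least value of $\|g\|_1$ over all covers of $\theta$. Informally, $g_j$ is the rate at which an attack that shifts the mean by $\theta$ touches coordinate $j$, and $h^v$ is the part of the shift produced while the anchor $v$ is touched.

\begin{lem}\label{lem:dual}
$D(t)=\min\{\|\mu-\theta\|_Q:\ \Gamma(\theta)\le t\}$.
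\end{lem}

This is also proved in Appendix~\ref{app:upper}. It shows that $D$ is continuous and nonincreasing, with $D(0)=1$. Taking $g_v=1$ and $h^v=\mu$ gives $D(d)=0$.

\begin{example}\label{ex:diag}
Let $\Sigma$ be diagonal. The condition $h^v_v=\theta_v$ forces $g_v\ge|\theta_v|/\sqrt{\Sigma_{vv}}$, and the choice $h^v=\theta_ve_v$ attains this. Hence $D(t)$ is the Euclidean distance from $\Sigma^{-1/2}\mu$ to the $\ell_1$ ball of radius $t$. This is the trade-off between the $\ell_1$ and $\ell_2$ norms that underlies~\cite[Theorem~4]{DHP21}.
\end{example}

\begin{example}\label{ex:upper}
Our running example is a wave observed in random-walk noise with a large random offset. Let $\ell\ge2$ be an integer such that $2\ell$ divides $d+1$. Let $T$ be tridiagonal, with $2$ on the diagonal and $-1$ next to it, so that $T^{-1}$ is the covariance of a random-walk bridge. Put
\[
\Sigma=T^{-1}+d^6\,\mathbf 1\mathbf 1^\top,\qquad \mu_i=a\sin(\pi i/\ell).
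\]
Then $Q=T-\frac{d^6}{1+2d^6}(e_1+e_d)(e_1+e_d)^\top$ is attractive. We have $\langle\mathbf 1,\mu\rangle=0$ and $T\mu=\lambda\mu$ with $\lambda=2-2\cos(\pi/\ell)=\Theta(\ell^{-2})$. So the Bayes weights are $Q\mu=\lambda\mu$, and the normalization $\lambda a^2(d+1)/2=1$ gives $a=\Theta(\ell/\sqrt d)$.

Take $w^i=\lambda\mu_i(e_i-e_{i+\ell})$ when $i\bmod 2\ell\in\{1,\dots,\ell-1\}$, and $w^i=0$ otherwise. These parts sum to $Q\mu$. Since $\|e_i-e_{i+\ell}\|_\Sigma\le\sqrt\ell$, their load is at most $\lambda a\sqrt\ell$. Thus $D(t)\ge1-Ct/\sqrt{d\ell}$, and
\[
\loss(\alg,k)\to\bPhi(1)\qquad\text{whenever }k=o\big(\sqrt{d\ell/\log d}\big).
\]
\end{example}

For $\ell=(d+1)/2$, this neutralizes an adversary with an almost linear budget. Truncation behaves very differently. Recall that $\langle w,x\rangle_r$ is the sum of the numbers $w_ix_i$ after the $r$ largest and the $r$ smallest have been removed.

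\begin{prop}\label{prop:filtrun}
In Example~\ref{ex:upper}, every classifier $\mC(x)=\sgn\langle w,x_F\rangle_r$ has $\loss(\mC,1)\ge\frac12-o(1)$. The bound is uniform over $\ell$, $F\subseteq[d]$, $w\in\R^F$ and $0\le r<|F|/2$.
\end{prop}

The proof is in Appendix~\ref{app:filtrun}. In particular, no improvement in the analysis of \filtrun{} could have closed the gap in~\cite{DHP21}.

\subsection{Lower Bound on the Optimal Robust Error: A Cluster Strategy for the Adversary}\label{sec:lower}

Let $H(\theta)$ be the infimum of $\E\|X-X'\|_0$ over all couplings of $X\sim\mN(\theta,\Sigma)$ and $X'\sim\mN(-\theta,\Sigma)$. For all $\theta$ and $k\ge1$,
\begin{equation}\label{eq:coupling}
\opt(k)\ge\bPhi\big(\|\mu-\theta\|_Q\big)-\frac{H(\theta)}{2k}.
\end{equation}
To see this, translate a coupling by $\mu-\theta$. When $y=1$, let the adversary replace $X$ by $X'$ if the budget allows. By Markov's inequality, the budget is exceeded with probability at most $\E\|X-X'\|_0/k$. Without that restriction, the classifier would have to distinguish $\mN(\mu-2\theta,\Sigma)$ from $\mN(-\mu,\Sigma)$, and the Bayes error of this problem is $\bPhi(\|\mu-\theta\|_Q)$.

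By Lemma~\ref{lem:dual}, it now suffices to bound $H$ in terms of $\Gamma$. We first describe the strategy for attractive $Q$.

\medskip
\noindent\textbf{Reflection.}
Let $P$ be an attractive precision matrix with inverse $G$. Fix a coordinate $v$ and a real number $\xi$, and put $\varphi:=Ge_v/\sqrt{G_{vv}}$ and $b:=\xi/\sqrt{G_{vv}}$. Given a vector $z$, form $z'$ as follows.
\begin{enumerate}
\item Independently for each pair $\{i,j\}$, join $i$ to $j$ with probability $1-\exp(-2|P_{ij}|(z_iz_j)_+)$.
\item With probability $1-\exp(-2(bz_v)_+)$, change the sign of $z$ on the connected component of $v$. Otherwise leave $z$ unchanged.
\end{enumerate}
For diagonal $P$ the component is $\{v\}$, and the decision is governed by the same likelihood ratio as the strategy of~\cite{DHP21}.

\begin{lem}\label{lem:reflect}
If $z\sim\mN(\xi\varphi,G)$, then $z'\sim\mN(-\xi\varphi,G)$, and for every $i$,
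\[
\P(z_i'\ne z_i)\le|\xi|\,\frac{G_{iv}}{\sqrt{G_{ii}G_{vv}}}.
\]
\end{lem}

\noindent\textbf{Elimination.}
A reflection moves the mean in only one direction. To produce a general shift $\theta$, fix an ordering of $[d]$. Let $A_v$ be the set of predecessors of $v$, and let $B_v:=[d]\setminus A_v$. Let $G^v$ be the covariance conditional on the coordinates in $A_v$. It equals $(Q_{B_v})^{-1}$ padded with zeros. The vectors $\varphi^v:=G^ve_v/\sqrt{G^v_{vv}}$ are the columns of the Cholesky factor of $\Sigma$ in this ordering. Expand $\theta=\sum_v\xi_v\varphi^v$. Since the factor is triangular,
\begin{equation}\label{eq:prefix}
\sum_{v\in A}\xi_v^2=\mE_A(\theta)\qquad\text{for every initial segment $A$ of the ordering}.
\end{equation}

The adversary starts from $X\sim\mN(\theta,\Sigma)$ and performs one step for each $v$. If the current vector has law $\mN(m,\Sigma)$, it computes
\[
z:=X_{B_v}-\E[X_{B_v}\mid X_{A_v}]+\xi_v\varphi^v_{B_v},
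\]
applies the reflection with $P=Q_{B_v}$ and $\xi=\xi_v$, and adds $z'-z$ to $X_{B_v}$. The pair $(z,z')$ is independent of $X_{A_v}$, so by Lemma~\ref{lem:reflect} the new vector has law $\mN(m-2\xi_v\varphi^v,\Sigma)$. After $d$ steps the law is $\mN(-\theta,\Sigma)$. Hence, for every ordering,
\begin{equation}\label{eq:cost}
H(\theta)\le\sum_v\sum_{i\in B_v}|\xi_v|\,\frac{G^v_{iv}}{\sqrt{G^v_{ii}G^v_{vv}}}.
\end{equation}

\noindent\textbf{Choice of the ordering.}
Early coordinates can have large clusters, because little has been conditioned on. It is therefore natural to postpone coordinates that must be touched often. We sort the coordinates by independent exponential clocks, where the clock of $i$ has mean about $g_i$. The correlations in~\eqref{eq:cost} are geometric means of hitting probabilities of a random walk. The random clocks control these probabilities one trajectory at a time, whatever the graph.

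\begin{prop}\label{prop:attack}
Let $Q$ be attractive, and suppose that $g\in[0,\infty)^d$ satisfies
\begin{equation}\label{eq:energy}
\mE_A(\theta)\le\sum_{i\in A}g_i^2\qquad\text{for all }A\subseteq[d].
\end{equation}
Then $H(\theta)\le C\|g\|_1\log^{3/2}d$.
\end{prop}

The next lemma links this attack to the classifier.

\begin{lem}\label{lem:foster}
If $Q$ is attractive and $g$ covers $\theta$, then $2g$ satisfies~\eqref{eq:energy}.
\end{lem}

A walk-summable model is a linear image of an attractive model on twice as many coordinates. This leads to our main result. Appendix~\ref{app:lower} proves it, together with the three preceding statements.

\begin{thm}\label{thm:lower}
If $\varrho(Q)<1$, then $H(\theta)\le C\,\Gamma(\theta)\log^{3/2}d$ for all $\theta\in\R^d$. Consequently, for all $t\ge0$ and $k\ge1$,
\[
\opt(k)\ge\bPhi\big(D(t)\big)-\frac{Ct\log^{3/2}d}{k}.
\]
\end{thm}

\begin{rem}
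Suppose only that $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$ for some walk-summable covariance $\Sigma_0$. If $g$ covers $\theta$ for $\Sigma$, then $\sqrt\kappa\,g$ covers it for $\Sigma_0$. A coupling for $\Sigma_0$ becomes one for $\Sigma$ when the same independent $\mN(0,\Sigma-\Sigma_0)$ vector is added to both sides. So Theorem~\ref{thm:lower} holds for $\Sigma$ with $C\sqrt\kappa$ in place of $C$. The comparison with a diagonal matrix in~\cite[Theorem~3]{DHP21} can thus be made with any walk-summable matrix.
\end{rem}

\begin{example}\label{ex:lower}
Return to Example~\ref{ex:upper}, and set $\mu_0=\mu_{d+1}=0$. For $0\le i,j\le d+1$,
\[
(\mu_i-\mu_j)^2\le a^2\min(\pi|i-j|/\ell,\,2)^2\le2\pi a^2|i-j|/\ell .
\]
Removing the offset from $\Sigma$ only increases $\mE_A$. For the bridge, $\mE_A(\mu)$ is the sum of $(\mu_i-\mu_j)^2/|i-j|$ over consecutive points of $A\cup\{0,d+1\}$. Hence $\mE_A(\mu)\le4\pi a^2|A|/\ell$, and~\eqref{eq:energy} holds for $\theta=\mu$ with $\|g\|_1=O(\sqrt{d\ell})$. Proposition~\ref{prop:attack} and~\eqref{eq:coupling} give
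\[
\opt(k)\to\tfrac12\qquad\text{whenever }k/\big(\sqrt{d\ell}\,\log^{3/2}d\big)\to\infty .
\]
\end{example}

\subsection{Optimality of \alg{} in the Walk-Summable Regime}\label{sec:optimal}

\subsubsection{Comparing the Bounds}

For $0<c\le1$, let $t_c$ be the least $t$ with $D(t)=\sqrt{1-c^2}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} and the monotonicity of $D$ immediately give the following.

\begin{thm}\label{thm:match}
Let $\varrho(Q)<1$, $0<c\le1$, $\eta>0$ and $k\ge1$.
\begin{enumerate}
\item If $k\le t_c/(2L)$, then $\opt(k)\le\loss(\alg,k)\le\bPhi(\sqrt{1-c^2})+1/d$.
\item If $k\ge C\eta^{-1}t_c\log^{3/2}d$, then $\opt(k)\ge\bPhi(\sqrt{1-c^2})-\eta$.
\end{enumerate}
\end{thm}

For fixed $\eta$, the two budgets differ by a factor $O(\log^2d)$, the same order as in the diagonal result~\cite[Theorem~4]{DHP21}.

\subsubsection{Phase Transitions and the Limit of Tractability}

Consider a sequence of walk-summable models for which $\log_dt_c$ converges to a limit $\Psi(c)$. By Theorem~\ref{thm:match},
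\begin{align*}
\limsup\log_dk_d<\Psi(c)&\quad\Longrightarrow\quad\limsup\opt(k_d)\le\bPhi(\sqrt{1-c^2}),\\
\liminf\log_dk_d>\Psi(c)&\quad\Longrightarrow\quad\liminf\opt(k_d)\ge\bPhi(\sqrt{1-c^2}).
\end{align*}
This extends~\cite[Theorem~5]{DHP21}. For diagonal models $\Psi\le1/2$, by Example~\ref{ex:diag}. Now take $\ell=d^{\gamma+o(1)}$ in the running example, with $0\le\gamma\le1$. By Examples~\ref{ex:upper} and~\ref{ex:lower}, the optimal error jumps from $\bPhi(1)$ to $1/2$ at the exponent $(1+\gamma)/2$.

It remains to ask whether the hypothesis $\varrho(Q)<1$ can be weakened. For even $N\ge2$, consider the quadratic form
\begin{equation}\label{eq:gadget}
q_N(x_0,\dots,x_N):=\sum_{j=1}^N(x_j-x_{j-1})^2-\frac{(x_N-x_0)^2}{N}.
\end{equation}
It is positive semidefinite, and its kernel consists of the arithmetic progressions. In each row of its matrix, the absolute off-diagonal entries sum to at most $\frac{N+1}{N-1}$ times the diagonal entry. Given $\epsilon>0$, fix $N$ so that this ratio is at most $1+\epsilon$.

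\begin{example}\label{ex:sharp}
Take $n$ independent blocks, each with precision $q_N+\delta I$, so that $d=n(N+1)$ and $\varrho(Q)\le1+\epsilon$. Let $u$ be an eigenvector of $q_N$ with positive eigenvalue, and let $\mu$ be the same multiple of $u$ in every block. The projections of the blocks on $u$ form the model of~\cite[Example~1]{DHP21} in dimension $n$, and each corruption affects only one of them. Hence $\opt(k)\to\bPhi(1)$ for $k=o(\sqrt{d/\log d})$, uniformly in $\delta$.

Now fix $d$ and let $\delta\to0$. Then $\mu$ stays bounded, and $\delta\Sigma$ tends to the projection onto blockwise arithmetic progressions. All $2\times2$ principal minors of this projection are positive, so $\sigma_{j|v}\to\infty$ for $j\ne v$. The vectors $h^v=\mu_v\Sigma e_v/\Sigma_{vv}$ stay bounded, with $h^v_v=\mu_v$ and $\|h^v\|_Q\to0$. Therefore $\Gamma(\mu)\to0$. For small $\delta$ we have $D(1/d)=0$, and the conclusion of Theorem~\ref{thm:lower} would wrongly give $\opt(1)\ge\frac12-o(1)$.
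\end{example}

The obstruction is not specific to our formula. Let $\mathrm{Gap}_\alpha$ be the following problem: given rational $\mu$ and $Q$ with $\|\mu\|_Q=1$, and an integer $k\ge1$, distinguish the case $\opt(k)\ge0.4$ from the case $\opt(\alpha k)\le0.2$.

\begin{thm}\label{thm:hard}
On inputs with $\varrho(Q)<1$, $\mathrm{Gap}_\alpha$ is solvable in polynomial time for $\alpha=C\log^2d$. In contrast, fix any $\epsilon>0$ and $\beta\ge1$. On inputs with $\varrho(Q)\le1+\epsilon$, it is not solvable in polynomial time for $\alpha=\log^\beta(2d)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.
\end{thm}

The proof, in Appendix~\ref{app:hard}, uses~\eqref{eq:gadget} as an addition gate to encode an arbitrary linear system.

\section{Conclusion}

For walk-summable Gaussian models, a single cone program determines the optimal error under $\ell_0$ attack, up to a factor $O(\log^2d)$ in the budget. Its primal solution gives a classifier with two layers of clipping. Its dual solution gives the clocks of an attack by cluster reflections. The condition $\varrho(Q)<1$ cannot be relaxed to $\varrho(Q)\le1+\epsilon$, either for this formula or, under a standard complexity assumption, for any efficiently computable one.

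Several questions remain. We do not know the smallest possible gap between the two budgets. Our hardness result concerns the worst case, so it leaves room for other structured families, such as autoregressive processes of higher order. Finally, we have assumed that $\mu$ and $\Sigma$ are known, and it would be useful to know how many samples are needed to learn the weights of \alg.

\appendix

\section{Proof of the Upper Bound (Theorem~\ref{thm:upper} and Lemma~\ref{lem:dual})}\label{app:upper}

For $t>0$, the maximum in~\eqref{eq:D} is attained, because $\load$ is a norm and $\langle w,\mu\rangle\le1$ on the feasible set. For $t=0$ it is attained at $w=Q\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A constant classifier has error $1/2$, so assume $D(2Lk)>0$. Changing $x_i$ changes the term $v=i$ of~\eqref{eq:score} by at most $2L\|w^i\|_\Sigma$. In a term with $v\ne i$, it affects only the residual $r_{i|v}$, and so changes that term by at most $2L|w^v_i|\sigma_{i|v}$. Hence $|f(x)-f(x')|\le2Lk\load(W)$ whenever $\|x-x'\|_0\le k$.

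Consider the $d^2$ linear forms $r_{j|v}(x)$, $j\ne v$, and $\langle w^v,x\rangle$. Given $y$, the absolute mean of each is at most its standard deviation, since $\|\mu\|_Q=1$. Each therefore exceeds $L$ standard deviations in absolute value with probability at most $e^{-(L-1)^2/2}=d^{-3}$. So with probability at least $1-1/d$, no clipping occurs on the clean input, and $f(x)=\langle w,x\rangle$. It follows that
\[
\loss(\alg,k)\le\P\big(y\langle w,x\rangle\le2Lk\load(W)\big)+\frac1d=\bPhi\Big(\frac{D(2Lk)}{\|w\|_\Sigma}\Big)+\frac1d .
\]
The claim follows from $0<\|w\|_\Sigma\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $K_v(g):=\{h+e:\ \|h\|_Q\le g_v,\ |e_j|\le g_j\sigma_{j|v}\text{ for all }j\}$, so that $g$ covers $\theta$ exactly when $\theta\in\bigcap_vK_v(g)$. Let $\mathcal P$ be the compact convex set of tuples $(g,\theta^1,\dots,\theta^d)$ with $g\ge0$, $\|g\|_1\le t$ and $\theta^v\in K_v(g)$. Then
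\[
\max_{\mathcal P}\sum_v\langle w^v,\theta^v\rangle=\max_{g\ge0,\ \|g\|_1\le t}\ \sum_v\Big(g_v\|w^v\|_\Sigma+\sum_jg_j\sigma_{j|v}|w^v_j|\Big)=t\load(W).
\]
By the minimax theorem,
\[
D(t)=\min_{\mathcal P}\ \sup_{W:\ \|\sum_vw^v\|_\Sigma\le1}\ \sum_v\langle w^v,\mu-\theta^v\rangle .
\]
The supremum is infinite unless all the $\theta^v$ equal a common vector $\theta$. In that case it equals $\|\mu-\theta\|_Q$.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

Rescaling the coordinates by positive constants, and $\theta$ with them, does not change $H(\theta)$, $\mE_A(\theta)$ or the set of covers of $\theta$. If $Q$ is attractive, then $Q^{-1}$ has nonnegative entries by the Neumann series, so $\psi:=Q^{-1}\mathbf 1$ is positive. The coordinates $x_i/\psi_i$ have precision matrix $(\psi_iQ_{ij}\psi_j)$, whose $i$th row sums to $\psi_i$. In proving Proposition~\ref{prop:attack} and Lemma~\ref{lem:foster}, we may therefore assume that \emph{$Q$ has positive row sums}.

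\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Assume $\xi\ne0$, as otherwise $z'=z$. Put $s_{ij}:=|P_{ij}|z_iz_j$. The density of $z$ is proportional to $e^{bz_v}\prod_ie^{-P_{ii}z_i^2/2}\prod_{i<j}e^{s_{ij}}$. Let $\omega$ be the set of joined pairs, and let $J\in\{0,1\}$ indicate whether the sign change is made. For real $s$ we have $e^se^{-2s_+}=e^{-|s|}$ and $e^s(1-e^{-2s_+})=2\sinh(s_+)$. Hence $(z,\omega,J)$ has joint density proportional to
\[
\prod_ie^{-P_{ii}z_i^2/2}\prod_{\{i,j\}\notin\omega}e^{-|s_{ij}|}\prod_{\{i,j\}\in\omega}2\sinh\big((s_{ij})_+\big)\times
\begin{cases}e^{-|bz_v|}&\text{if }J=0,\\ 2\sinh\big((bz_v)_+\big)&\text{if }J=1.\end{cases}
\]
For fixed $(\omega,J)$, the map $z\mapsto z'$ preserves Lebesgue measure. It preserves the three products, because the two ends of a joined pair change sign together. Written in terms of $z'$, the last factor has $-b$ in place of $b$. Summing over $(\omega,J)$ gives $z'\sim\mN(-\xi\varphi,G)$.

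Joined coordinates have the same sign, so $z_i'\ne z_i$ implies $bz_i>0>bz_i'$. With $\rho:=G_{iv}/\sqrt{G_{ii}G_{vv}}\ge0$, we obtain
\[
\P(z_i'\ne z_i)=\P(bz_i>0)-\P(bz_i'>0)=2\Phi(|\xi|\rho)-1\le|\xi|\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
If $g=0$, then $\theta=0$ and there is nothing to prove. Otherwise add $\|g\|_1/d$ to every $g_i$. This preserves~\eqref{eq:energy}, doubles $\|g\|_1$, and ensures that $g_i/g_j\le d+1$ for all $i,j$. Put $a_i:=1/g_i$. Let $U_1,\dots,U_d$ be independent exponential variables of mean $1$, and let $\tau_i:=g_iU_i$. Order the coordinates by increasing $\tau_i$, so that $B_v=\{j:\tau_j\ge\tau_v\}$.

\smallskip
\emph{Step 1: correlations as hitting probabilities.}
Consider the random walk that moves from $i$ to $j\ne i$ with probability $-Q_{ij}/Q_{ii}$, and is killed with the remaining probability, which is positive. It is independent of the clocks. Given the clocks, let $p_v(i,j)$ be the probability that the walk from $i$ visits $j$, staying in $B_v$ up to and including that visit. The starting point counts as a visit.

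On $B_v$, the functions $i\mapsto p_v(i,v)$ and $i\mapsto G^v_{iv}/G^v_{vv}$ both equal $1$ at $v$, and both are annihilated by the rows of $Q_{B_v}$ other than row $v$. Since $Q_{B_v\setminus\{v\}}$ is invertible, they coincide. In the same way, $p_v(v,i)=G^v_{vi}/G^v_{ii}$ for $i\in B_v$. So~\eqref{eq:cost} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
H(\theta)\le\sum_{v,i}|\xi_v|\sqrt{p_v(i,v)\,p_v(v,i)}\le\sqrt{S_1S_2},
\end{equation}
where
\[
S_1:=\sum_ig_i\sum_vp_v(i,v),\qquad S_2:=\sum_v\xi_v^2Z_v,\qquad Z_v:=\sum_ia_i\,p_v(v,i).
\]

\emph{Step 2: the mean of $S_1$.}
Fix a trajectory from $i$, and list its distinct vertices $v_1=i,v_2,\dots$ in order of first visit. The vertex $v_m$ is reached within $B_{v_m}$ exactly when $\tau_{v_m}$ is the smallest of $\tau_{v_1},\dots,\tau_{v_m}$. Over the clocks, this has probability $a_{v_m}/(a_{v_1}+\dots+a_{v_m})$. By comparison with an integral, these probabilities sum to at most $1+\log(\sum_ja_j/a_i)$. Averaging over trajectories gives
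\begin{equation}\label{eq:S1}
\E S_1\le\big(1+\log(d(d+1))\big)\|g\|_1 .
\end{equation}

\emph{Step 3: the tail of $Z_v$.}
Fix a trajectory from $v$, and condition on $\tau_v=s$. Let $Y$ be the total $a$-weight of the distinct vertices other than $v$ that it visits before first leaving $B_v$. For $u\ge0$, list the vertices of the trajectory other than $v$ in order of first visit, and take the shortest initial part of this list with weight above $u$. The event $Y>u$ requires that this part exists and that all its clocks are at least $s$. Thus $\P(Y>u)\le e^{-su}$, and so $\E e^{sY/2}\le2$.

Given the clocks, $Z_v$ is the average of $a_v+Y$ over trajectories. Since $\tau_va_v=U_v$, Jensen's inequality yields
\begin{equation}\label{eq:Z}
\E e^{\tau_vZ_v/2}\le2\,\E e^{U_v/2}=4 .
\end{equation}

\emph{Step 4: the energy condition.}
Each set $\{v:\tau_v\le s\}$ is an initial segment. By~\eqref{eq:prefix} and~\eqref{eq:energy},
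\begin{equation}\label{eq:abel}
\sum_v\frac{\xi_v^2}{\tau_v}=\int_0^\infty\sum_{v:\,\tau_v\le s}\xi_v^2\,\frac{ds}{s^2}\le\int_0^\infty\sum_{v:\,\tau_v\le s}g_v^2\,\frac{ds}{s^2}=\sum_v\frac{g_v}{U_v}.
\end{equation}

\emph{Step 5: a good ordering.}
Consider the four events
\begin{gather*}
S_1\le4\big(1+\log(d(d+1))\big)\|g\|_1,\qquad\max_v\tau_vZ_v\le2\log(16d),\\
\min_vU_v\ge\frac1{8d},\qquad\sum_{v:\,U_v\ge1/(8d)}\frac{g_v}{U_v}\le4\big(1+\log(8d)\big)\|g\|_1 .
\end{gather*}
The first fails with probability at most $1/4$, by~\eqref{eq:S1}. The second fails with probability at most $4d/(16d)=1/4$, by~\eqref{eq:Z}. The third fails with probability at most $1/8$. The fourth fails with probability at most $1/4$, since $\int_{1/(8d)}^\infty e^{-u}u^{-1}du\le1+\log(8d)$. So all four hold with probability at least $1/8$. When they do, \eqref{eq:abel} gives
\[
S_2\le2\log(16d)\sum_v\frac{\xi_v^2}{\tau_v}\le C\|g\|_1\log^2d,
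\]
while $S_1\le C\|g\|_1\log d$. Now apply~\eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:foster}]
Fix $A$. The matrix $(\Sigma_A)^{-1}$ is obtained from $Q$ by eliminating the other coordinates one at a time. Eliminating $m$ replaces $Q_{ij}$ by $Q_{ij}-Q_{im}Q_{mj}/Q_{mm}$, and the row sum $\kappa_i$ by $\kappa_i-Q_{im}\kappa_m/Q_{mm}$. Off-diagonal entries therefore stay nonpositive, and row sums stay positive. Order $A$ so that $v\prec j$ implies $g_v\ge g_j$. Then there are $\kappa_v,c_{vj}\ge0$ such that, with all indices in $A$,
\[
\mE_A(z)=\sum_v\kappa_vz_v^2+\sum_{v\prec j}c_{vj}(z_v-z_j)^2\qquad\text{for all }z.
\]
With $h^v$ as in~\eqref{eq:cover}, we have $\theta_v=h^v_v$ and $\theta_v-\theta_j=(h^v_v-h^v_j)+(h^v_j-\theta_j)$. By the triangle inequality, $\sqrt{\mE_A(\theta)}\le\sqrt{I_1}+\sqrt{I_2}$, where
\[
I_1:=\sum_v\Big(\kappa_v(h^v_v)^2+\sum_{j:\,v\prec j}c_{vj}(h^v_v-h^v_j)^2\Big),\qquad I_2:=\sum_{v\prec j}c_{vj}\,\sigma_{j|v}^2\,g_j^2 .
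\]
The $v$th summand of $I_1$ is at most $\mE_A(h^v)\le\|h^v\|_Q^2\le g_v^2$. Hence $I_1\le\sum_{v\in A}g_v^2$.

To bound $I_2$, take $B\subseteq A$ and define, as a matrix on $\R^A$,
\[
M_B:=\sum_{v\prec j,\ v,j\in B}c_{vj}(e_v-e_j)(e_v-e_j)^\top .
\]
It has rank at most $|B|$ and satisfies $0\preceq M_B\preceq(\Sigma_A)^{-1}$. Since $\sigma_{j|v}\le\|e_v-e_j\|_\Sigma$,
\[
\sum_{v\prec j,\ v,j\in B}c_{vj}\,\sigma_{j|v}^2\le\tr(M_B\Sigma_A)\le|B| .
\]
Apply this with $B=\{i\in A:g_i^2>s\}$ and integrate over $s>0$. A pair $v\prec j$ lies in $B$ exactly when $s<g_j^2$, so we obtain $I_2\le\sum_{i\in A}g_i^2$. Altogether, $\mE_A(\theta)\le4\sum_{i\in A}g_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g$ cover $\theta$, with $\|g\|_1=\Gamma(\theta)$. Since $Q^\circ$ is positive definite, we can take independent vectors $X\sim\mN(0,\Sigma)$ and $V\sim\mN(0,(Q^\circ)^{-1})$. Set $\hat X:=(V+X,\,V-X)\in\R^{2d}$. Its precision matrix is
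\[
\hat Q=\frac14\begin{pmatrix}Q^\circ+Q&Q^\circ-Q\\ Q^\circ-Q&Q^\circ+Q\end{pmatrix},
\]
which is attractive.

We claim that $(g,g)$ covers $\hat\theta:=(\theta,-\theta)$ in this model. For either copy of the anchor $v$, use the vector $(h^v,-h^v)$, whose $\hat Q$-norm is $\|h^v\|_Q$. The standard deviation of $V_j\pm X_j$ given $V_v\pm X_v$ is at least $\sigma_{j|v}$, because conditioning also on $V$ reduces it to exactly that value. So both conditions in~\eqref{eq:cover} hold.

By Lemma~\ref{lem:foster} and Proposition~\ref{prop:attack}, the laws $\mN(\pm\hat\theta,\hat Q^{-1})$ have a coupling with expected Hamming distance at most $C\|g\|_1\log^{3/2}d$. The map $(u,u')\mapsto(u-u')/2$ sends these laws to $\mN(\pm\theta,\Sigma)$ and does not increase Hamming distance. This proves the bound on $H(\theta)$. The bound on $\opt(k)$ follows by applying~\eqref{eq:coupling} to a minimizer $\theta$ in Lemma~\ref{lem:dual}.
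\end{proof}

\section{Proof of Proposition~\ref{prop:filtrun}}\label{app:filtrun}

Write $x=Z\mathbf 1+y\mu+\zeta$, where $Z\sim\mN(0,d^6)$, $\zeta\sim\mN(0,T^{-1})$ and $y$ are independent. We have $|\mu_i|=O(\sqrt d)$ and $\operatorname{Var}\zeta_i\le d$. So with probability $1-o(1)$, we have $\max_i|x_i-Z|\le d$ and $|Z|>2d^2$. On this event, $\delta:=\max_i|x_i/Z-1|<1/(2d)$. We show that one corruption can then force the output to be a fixed function of $Z$. Since $Z$ is independent of $y$, this proves the claim.

Let $n=|F|$ and $u_i:=w_ix_i/Z$. The score is $Z$ times the truncated sum of $u$. Write $w_{(i)}$ and $u_{(i)}$ for the entries in decreasing order. Both maps $s\mapsto s\pm\delta|s|$ are increasing, so $|u_{(i)}-w_{(i)}|\le\delta|w_{(i)}|$. Put
\[
S:=\sum_{i=r+1}^{n-r}w_{(i)},\qquad m:=\max_{r<i\le n-r}|w_{(i)}| .
\]
If $m=0$, the clean score is $0$. Otherwise assume that $m=w_{(r+1)}$; the case $m=-w_{(n-r)}$ is symmetric.

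If $S\ge m/2$, the truncated sum of $u$ is at least $m/2-d\delta m>0$, and no corruption is needed. If $S<m/2$, the adversary makes the largest entry of $u$ very negative. It can do so because that entry has a nonzero weight. For $r=0$, this makes the sum negative. For $r\ge1$, note that $S<m$ forces $w_{(n-r)}<0$, and hence $u_{(n-r+1)}<0$. The new truncated sum is
\[
\sum_{i=r+2}^{n-r+1}u_{(i)}\le S-m+d\delta m<0 .
\]
Which case occurs depends only on $w$ and $r$, and in each case the sign of the score is determined by $Z$.\qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\underline{The walk-summable case.} We may assume $d\ge20$. Indeed, for smaller $d$ and large $C$ we have $\alpha k\ge d$, so $\opt(\alpha k)=1/2$. Put $t=2Lk$. If $\opt(k)\ge0.4$, Theorem~\ref{thm:upper} gives $\bPhi(D(t))\ge0.35$. If $\opt(\alpha k)\le0.2$, where $\alpha=C\log^2d$ and $C$ is large enough, Theorem~\ref{thm:lower} gives $\bPhi(D(t))\le0.25$. So it suffices to compute~\eqref{eq:D} to constant additive accuracy. A maximizer has $\load(W)\le1/t$, and hence lies in a ball whose radius has polynomial bit length. The ellipsoid method therefore does this in polynomial time.

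\medskip
\noindent\underline{Hardness.} We use the following theorem of Amaldi and Kann~\cite{AK}, which builds on~\cite{ABSS}. For a feasible rational system $Az=b$ in $n$ unknowns, let $\mathrm{OPT}$ be the least value of $\|z\|_0$ over its solutions. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, for no fixed $\gamma\in(0,1)$ can $\mathrm{OPT}$ be approximated in polynomial time within a factor $2^{\log^{1-\gamma}n}$. We may assume that $b\ne0$ and that there are at most $n$ equations.

\emph{The quadratic form.} Start with variables $z_1,\dots,z_n,s$. Compute the entries of $Az-sb$ by a circuit with two kinds of gates, each of which introduces new variables and a quadratic form.
\begin{itemize}
\item Multiplication by a rational number $a$ uses the form $(x_{\rm new}-ax_{\rm old})^2$.
\item The midpoint of two distinct variables $x_0,x_N$ uses the form~\eqref{eq:gadget}, with new variables $x_1,\dots,x_{N-1}$ and output $x_{N/2}$.
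\end{itemize}
Let $p=O_\epsilon(n^2)$ be the number of variables so far. Add $p$ copies of each $z_i$, using multiplication by $1$, so that $d=p(n+1)$. Let $Q_0$ be the sum of all the gate forms and of the squares of the variables holding the entries of $Az-sb$.

The kernel of $Q_0$ consists of the correct evaluations of the circuit on pairs $(z,s)$ with $Az=sb$. Write $u_s$ for the coordinate of a vector $u$ that corresponds to $s$. Every kernel vector with $u_s\ne0$ has more than $p\,\mathrm{OPT}$ nonzero entries. A sparsest solution of $Az=b$ gives a kernel vector $u^*$ with $u^*_s=1$ and $\|u^*\|_0\le p(\mathrm{OPT}+1)$. The columns used by a sparsest solution are linearly independent, so $u^*$ has polynomial bit length by Cramer's rule.

\emph{The model.} Compute any rational kernel vector $\mu$ with $\mu_s=1$, and set
\[
Q:=MQ_0+\big(1-\delta\|\mu\|_2^2\big)e_se_s^\top+\delta I .
\]
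Then $\|\mu\|_Q=1$. Using an a priori bound on the size of $u^*$, choose $\delta>0$ of polynomial bit length such that $\delta\|\mu\|_2^2\le0.01$ and $\delta\|\mu-u^*\|_2^2\le0.01$. The number $M>0$ is chosen below. Each gate form and each diagonal summand $P$ of $Q$ satisfies
\[
\sum_{i\ne j}|P_{ij}||x_i||x_j|\le(1+\epsilon)\sum_iP_{ii}x_i^2\qquad\text{for all }x.
\]
This inequality is preserved by sums, so $\varrho(Q)\le1+\epsilon$.

\emph{Large budgets.} If $k\ge p(\mathrm{OPT}+1)$, the adversary can replace $x$ by $x-yu^*$. Hence $\opt(k)\ge\bPhi(\|\mu-u^*\|_Q)\ge\bPhi(0.1)>0.4$.

\emph{Small budgets.} Let $2k\le p\,\mathrm{OPT}$, and let $S\subseteq[d]$ have $|S|\le2k$. The functional $u\mapsto u_s$ vanishes on kernel vectors supported in $S$. So $(e_s)_S=(Q_0)_S\,a$ for some vector $a$, which can be taken rational and of polynomial bit length. By Cauchy--Schwarz, there is an a priori bound $\Lambda$ of polynomial bit length, independent of $k$ and $S$, such that
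\[
u_s^2\le\Lambda\,u^\top Q_0u\qquad\text{whenever }\|u\|_0\le2k .
\]
Take $M=4\cdot10^6\Lambda d$, and call $x$ \emph{typical} if $x^\top Q_0x\le100d/M$. Since $\E\,x^\top Q_0x=\tr(Q_0\Sigma)\le d/M$, the clean input is typical with probability at least $0.99$. If two typical vectors differ in at most $2k$ places, their $s$-coordinates differ by at most $\sqrt{400\Lambda d/M}=0.01$.

Let the classifier output $1$ exactly when some typical vector with positive $s$-coordinate lies within Hamming distance $k$ of its input. It is correct under every attack if $x$ is typical and $yx_s>0.01$. The variable $yx_s$ is Gaussian with mean $1$ and variance $\Sigma_{ss}\le1/0.99$. Therefore $\opt(k)\le\bPhi(0.98)+0.01<0.2$.

\emph{The reduction.} Run an algorithm for $\mathrm{Gap}_\alpha$ with $k=1,\dots,d$. Let $k^*$ be the first value at which it reports the case $\opt(k)\ge0.4$. The two preceding bounds give
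\[
\frac{p\,\mathrm{OPT}}{2\alpha}<k^*\le2p\,\mathrm{OPT}.
\]
This determines $\mathrm{OPT}$ within a factor $4\alpha$. Since $d=O_\epsilon(n^3)$, this factor is polylogarithmic in $n$, and the theorem of Amaldi and Kann applies.\qed

\end{document}
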